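# A short proof of the efficiency of Generalized Cross Validation in sparse variable selection

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper revisits Jansen's theorem that Generalized Cross Validation (GCV) approximates Mallows's $C_p$ with uniformly vanishing relative error in sparse regression. The original proof is replaced by one application of the Cauchy-Schwarz inequality and a short lemma on projected noise. The new argument needs no condition on the design, no moment of the errors beyond the variance, and one logarithm less in the sparsity assumption. The published statement needs a correction, because it can fail when the $C_p$ estimate is negative. The first result shows that it is true once the vertical shift in the definition of the relative error is multiplied by $1+\eta$, for arbitrarily small $\eta>0$. The second result treats the term that the original proof leaves out. It establishes the unmodified statement outside a degenerate case, in which the total risk tends to zero and a counterexample exists.

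**Keywords**

Generalized Cross Validation; Mallows's $C_p$; degrees of freedom; lasso; best subset selection; sparsity

## 1 Introduction

The subject of this paper is Generalized Cross Validation (GCV) as a substitute for Mallows's $C_p$ in tuning $\ell_0$ or $\ell_1$ regularized least squares. The link between GCV and unbiased risk estimation was studied by Li [11] for linear estimators, and GCV was analyzed for wavelet thresholding in [10]. For sparse regression with a general fixed design, the main theorem of Jansen [8, Proposition 1] asserts that the relative difference between the two criteria vanishes uniformly over the penalties that give sparse selections. That work is used, for instance, in [9], and I know of no other proof of the theorem. Results on GCV for the lasso such as [4] concern a different setting, with Gaussian random designs.

The central step is to show that the squared degrees of freedom per observation are negligible compared to the prediction error. The proof in [8] works with correlations between individual errors and individual coefficients. It needs a design coherence assumption, a concave majorant of integrated quantile functions, a case distinction on the number of variables, and an inductive lemma on tails of weighted sums.

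None of this is needed if the fitted vector is treated as a whole. Its error lies in the span of the selected columns and the noise-free response, and such a span captures a vanishing fraction of the noise, however it is selected.

The tools are borrowed. Adjoining the true mean to the selected subspace is a standard device in model selection in the manner of Birgé and Massart [2]; see [6, Chapter 2]. The use of an auxiliary normal vector to linearize a quadratic form is as in Hsu, Kakade and Zhang [7]. The closest earlier argument is that of Tibshirani and Rosset [12, Section 4.1], who bound the excess degrees of freedom of subset regression, for normal errors, through the noise projected on the selected model. The contribution here is the application to GCV, together with a correction: Proposition 1 of [8] is false in the generality in which it is printed. The other result of [8], on penalties near zero, is independent of it and is not discussed.

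Section 2 fixes the notation. Section 3 states the corrected theorem. Section 4 determines when the unmodified statement holds and gives the counterexample. Conclusions follow in Section 5 and proofs in Section 6. The replacement for the entire proof in [8] is Section 6.2.

## 2 Prediction error and degrees of freedom

As in [8], the observations are

$$Y=K\beta+\varepsilon=y+\varepsilon,$$

where $K\in\mathbb R^{n\times m}$ is non-random, and $m$, $K$, $\beta$ may vary with $n$. The errors are i.i.d. from a fixed distribution with mean zero and variance $\sigma^2\in(0,\infty)$. Fix $p\in\{0,1\}$. For $\lambda\ge0$, let $\widehat\beta_\lambda$ be a measurable minimizer over $\theta\in\mathbb R^m$ of

$$\|Y-K\theta\|^2+\lambda\|\theta\|_p^p, \tag{1}$$

where $\|\theta\|_0^0$ counts the nonzeros. Write $S_\lambda$ for the support of $\widehat\beta_\lambda$, $h_\lambda=K\widehat\beta_\lambda-y$ for the error of the fit, and $e_\lambda=\varepsilon-h_\lambda$ for the residual. The prediction error, the degrees of freedom and their value per observation are

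$$\mathrm{PE}_\lambda=\frac1nE\|h_\lambda\|^2,\qquad \nu_\lambda=\frac{E(\varepsilon^Th_\lambda)}{\sigma^2},\qquad t_\lambda=\frac{\nu_\lambda}{n}.$$

The non-standardized $C_p$ statistic

$$\Delta_\lambda=\frac1n\|e_\lambda\|^2+2t_\lambda\sigma^2-\sigma^2$$

has expected value $\mathrm{PE}_\lambda$.

Comparison with $\theta=0$ in (1) gives $\|e_\lambda\|\le\|Y\|$, so $\mathrm{PE}_\lambda$ is finite and bounded in $\lambda$. We also have $\nu_\lambda\ge0$. Indeed, let primes refer to an independent copy of the data. Comparing each minimizer with the other in (1) and adding the two inequalities gives $(\varepsilon-\varepsilon')^T(h_\lambda-h_\lambda')\ge0$. The left side has expected value $2\sigma^2\nu_\lambda$.

## 3 The efficiency of GCV

The GCV score is $\mathrm{GCV}(\lambda)=n^{-1}\|e_\lambda\|^2/(1-t_\lambda)^2$. Substituting $n^{-1}\|e_\lambda\|^2=\Delta_\lambda+(1-2t_\lambda)\sigma^2$ gives the identity from which [8] also starts,

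$$\mathrm{GCV}(\lambda)-\sigma^2-\Delta_\lambda=\frac{t_\lambda(2-t_\lambda)\Delta_\lambda-\sigma^2t_\lambda^2}{(1-t_\lambda)^2}. \tag{2}$$

Given non-empty, non-random sets of penalties $\Lambda_n$, put

$$\bar n_1=\sup_{\lambda\in\Lambda_n}E|S_\lambda|,\qquad \bar t_n=\sup_{\lambda\in\Lambda_n}t_\lambda,\qquad V_n=\max\Big(0,\sup_{\lambda\in\Lambda_n}(\mathrm{PE}_\lambda-\Delta_\lambda)\Big).$$

For $0\le\eta\le1$, define the relative error

$$Q_{\lambda,\eta}=\frac{|\mathrm{GCV}(\lambda)-\sigma^2-\Delta_\lambda|}{D_{\lambda,\eta}},\qquad D_{\lambda,\eta}=\Delta_\lambda+(1+\eta)V_n.$$

The denominator can vanish only if $\mathrm{PE}_\lambda=0$. The numerator then vanishes too, and we set $0/0=0$.

Proposition 1 of [8] asserts that $\sup_{\lambda\in\Lambda_n}Q_{\lambda,0}\to0$ in probability under four assumptions:

- **(A1)** The errors have exponentially bounded tails, $P(|\varepsilon_1|>u)\le Le^{-\gamma u}$ (see Section 6.1).
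- **(A2)** $\bar n_1\log^2(m)=o(n)$.
- **(A3)** $\bar t_n\to0$.
- **(A4)** Design coherence: for some $c>0$, $\operatorname{var}((K\widehat\beta_\lambda)_i)\ge c\sum_jK_{ij}^2\operatorname{var}(\widehat\beta_{\lambda,j})$ for all $n$, $i$ and $\lambda\in\Lambda_n$.

This assertion fails in Example 1 below. For every positive $\eta$ it is true, under weaker assumptions and with a non-random bound.

**Proposition 1** *Suppose that $\bar n_1\log(2m)=o(n)$ and $\bar t_n\to0$. Then there are numbers $\rho_n\to0$ such that*

$$\sigma^2t_\lambda^2\le\rho_n\,\mathrm{PE}_\lambda\qquad\text{for all }\lambda\in\Lambda_n. \tag{3}$$

*As soon as $\bar t_n<1$, it holds for every sample and every $\eta\in(0,1]$ that*

$$\sup_{\lambda\in\Lambda_n}Q_{\lambda,\eta}\le\frac{2\bar t_n/\eta+\rho_n}{(1-\bar t_n)^2}. \tag{4}$$

*The bound tends to zero for fixed $\eta$, and also for $\eta=\eta_n\to0$ if $\bar t_n=o(\eta_n)$.*

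**Proof.** Given in Section 6.2.

The denominator is still a vertical shift of $\Delta_\lambda$. The efficiency of the GCV minimizer therefore follows by the argument of [8, Corollary 1].

**Corollary 1** *Let $\widehat\lambda$ minimize $\mathrm{GCV}(\lambda)$ and let $\lambda^*$ minimize $\Delta_\lambda$, both over $\Lambda_n$. If $q_n=\sup_{\lambda\in\Lambda_n}Q_{\lambda,\eta}\to0$ in probability, then $D_{\widehat\lambda,\eta}=(1+o_P(1))D_{\lambda^*,\eta}$.*

**Proof.** The function $\mathrm{GCV}(\lambda)-\sigma^2+(1+\eta)V_n$ is minimized by $\widehat\lambda$ and lies between $(1-q_n)D_{\lambda,\eta}$ and $(1+q_n)D_{\lambda,\eta}$. Hence $(1-q_n)D_{\widehat\lambda,\eta}\le(1+q_n)D_{\lambda^*,\eta}$. By the definition of $\lambda^*$, also $D_{\lambda^*,\eta}\le D_{\widehat\lambda,\eta}$. □

**Remark 1** The proof in [8] is devoted to Equation (22) there, which says that $\sup_\lambda\sigma^2t_\lambda^2/(\Delta_\lambda+V_n)\to0$ in probability. This follows from (3), since $\Delta_\lambda+V_n\ge\mathrm{PE}_\lambda$. The other term in (2) is discarded in [8]. That is justified when $\Delta_\lambda\ge0$, but for negative $\Delta_\lambda$ the ratio $|\Delta_\lambda|/(\Delta_\lambda+V_n)$ can be arbitrarily large.

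## 4 The behavior of GCV at the smallest shift

This section treats $\eta=0$, which is the statement exactly as printed in [8]. It is not needed for Proposition 1. The deciding condition is

$$\omega_n:=\sup_{\lambda\in\Lambda_n}w_\lambda\to0,\qquad\text{where } w_\lambda=\frac{\sigma^2t_\lambda}{\sqrt n\,\mathrm{PE}_\lambda}. \tag{5}$$

The condition is mild. By (3), $w_\lambda^2\le\rho_n\sigma^2/(n\mathrm{PE}_\lambda)$, so (5) holds whenever the total risk $n\mathrm{PE}_\lambda$ is bounded away from zero. For comparison, least squares estimation of a single coefficient already has total risk $\sigma^2$.

**Proposition 2** *Assume (A1), (A2) and (A3).*

*(a) If (5) holds, then $\sup_{\lambda\in\Lambda_n}Q_{\lambda,0}\to0$ in probability.*

*(b) If (5) fails and $\varepsilon_1^2$ is not almost surely constant, then there are $\lambda_n\in\Lambda_n$ such that this convergence fails for the sets $\{\lambda_n\}$.*

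**Proof.** Given in Section 6.3.

Assumptions (A1)–(A4) and condition (5) all pass to subsets of $\Lambda_n$. Thus, for non-constant $\varepsilon_1^2$, condition (5) is necessary and sufficient for the printed conclusion to hold on every sequence of non-empty subsets of $\Lambda_n$. The next example shows that (5) does not follow from (A1)–(A4).

**Example 1** Take $K=I$, $\beta=0$, standard normal errors, $p=1$, and $\Lambda_n=\{2\tau\}$ with $\tau=n^{1/4}$. The estimator is soft thresholding at $\tau$. Put $\pi_n=P(|\varepsilon_1|>\tau)\le2e^{-\sqrt n/2}$. Then $\bar n_1=n\pi_n$, and integration by parts gives $t_\lambda=E[|\varepsilon_1|(|\varepsilon_1|-\tau)_+]=\pi_n$. So (A1)–(A4) hold, the last with $c=1$.

The normal density satisfies $\phi(x+u)\le e^{-\tau u}\phi(x)$ for $x\ge\tau$ and $u\ge0$. Therefore

$$\mathrm{PE}_\lambda=\int_0^\infty2u\,P(|\varepsilon_1|>\tau+u)\,du\le\pi_n\int_0^\infty2ue^{-\tau u}\,du=\frac{2\pi_n}{\sqrt n}.$$

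Hence $w_\lambda\ge1/2$. By Proposition 2(b), $Q_{\lambda,0}$ does not tend to zero in probability.

## 5 Summary and conclusions

The agreement between GCV and $C_p$ under sparsity comes from inequality (3). That inequality uses only the expected size of the selected model, so it holds for any sparse estimator with finite risk, whatever the collinearity in the design. With any positive $\eta$, the efficiency theorem follows at once. At $\eta=0$, negative values of $C_p$ produce a further term, which is negligible under (5) but not in general.

## 6 Proofs of Propositions 1 and 2

### 6.1 Comments on the assumptions

Assumption (A2) implies the sparsity assumption of Proposition 1. Indeed, $\log(2m)\le3\log^2m$ for $m\ge2$, while $\bar n_1\le1$ for $m=1$.

The tail bound in [8] is written for the upper tail, but the proof there uses it for both tails (see its Lemma 2). This is the reading adopted in (A1). Proposition 1 needs neither version, and neither proposition needs (A4).

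Dividing the data by $\sigma$ and rescaling $\lambda$ leaves $S_\lambda$, $t_\lambda$, $w_\lambda$ and $Q_{\lambda,\eta}$ unchanged. From now on, $\sigma=1$.

### 6.2 Proof of Proposition 1

For $A\subseteq\{1,\dots,m\}$, let $P_A$ be the orthogonal projection onto the span of $y$ and the columns of $K$ indexed by $A$. Then $h_\lambda=P_{S_\lambda}h_\lambda$. By the Cauchy-Schwarz inequality and Lemma 1 below,

$$t_\lambda^2=\Big(\frac1nE\big[(P_{S_\lambda}\varepsilon)^Th_\lambda\big]\Big)^2\le\frac{E\|P_{S_\lambda}\varepsilon\|^2}{n}\,\mathrm{PE}_\lambda\le\rho_n\mathrm{PE}_\lambda .$$

This is (3). The definition of $V_n$ gives $D_{\lambda,\eta}\ge\mathrm{PE}_\lambda$. Since $V_n\ge\max(0,-\Delta_\lambda)$, it also gives $D_{\lambda,\eta}\ge\eta|\Delta_\lambda|$. Dividing (2) by $D_{\lambda,\eta}$ yields (4). □

**Lemma 1** *Let $S$ be a random subset of $\{1,\dots,m\}$, depending on $\varepsilon$ in any way, with $E|S|\le\bar n_1$. Put $k_n=(2+\bar n_1\log(2m))/n$. Then*

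$$\frac1nE\|P_S\varepsilon\|^2\le\rho_n:=\inf_{b>0}\Big\{8b^2k_n+2E\big[\varepsilon_1^2\,1_{\{|\varepsilon_1|>b/2\}}\big]\Big\}, \tag{6}$$

*and $\rho_n\to0$ if $k_n\to0$.*

**Proof.** Let $\xi_i$ be $\varepsilon_i1_{\{|\varepsilon_i|\le b/2\}}$ minus its mean. It is centered and $|\xi_i|\le b$, so convexity gives $Ee^{s\xi_i}\le\cosh(sb)\le e^{s^2b^2/2}$ for all real $s$. Let $Z$ be an independent standard normal vector in $\mathbb R^n$. For fixed $A$, the projection $P_A$ has rank at most $|A|+1$, and so

$$E\exp\frac{\|P_A\xi\|^2}{4b^2}=E\exp\frac{Z^TP_A\xi}{\sqrt2\,b}\le E\exp\frac{\|P_AZ\|^2}{4}=2^{\operatorname{rank}(P_A)/2}\le2^{|A|+1}.$$

The first two steps integrate the second expression over $Z$ and over $\xi$, respectively. Now apply Jensen's inequality, and bound the term for $S$ by the sum over all $A$:

$$\exp E\Big[\frac{\|P_S\xi\|^2}{4b^2}-|S|\log(2m)\Big]\le\sum_A\frac{2^{|A|+1}}{(2m)^{|A|}}=2\Big(1+\frac1m\Big)^m\le e^2.$$

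Thus $E\|P_S\xi\|^2\le4b^2nk_n$. This gives (6), because $\|P_S\varepsilon\|^2\le2\|P_S\xi\|^2+2\|\varepsilon-\xi\|^2$ and $\varepsilon_i-\xi_i$ is $\varepsilon_i1_{\{|\varepsilon_i|>b/2\}}$ minus its mean. For the last claim, let $n\to\infty$ and then $b\to\infty$. □

### 6.3 Proof of Proposition 2

Write $R_\lambda=n\mathrm{PE}_\lambda=E\|h_\lambda\|^2$. By (3),

$$w_\lambda\le\sqrt{\rho_n/R_\lambda}. \tag{7}$$

**Part (a).** We first need a rate for $\rho_n$. If $m\le\sqrt n$, use $\bar n_1\le m$. If $m>\sqrt n$, use (A2) and $\log(2m)\le4\log^2(m)/\log n$. In both cases $k_n=O(1/\log n)$. Taking $b=(\log n)^{1/8}$ in (6) and using (A1) gives

$$\rho_n=O\big((\log n)^{-3/4}\big). \tag{8}$$

Put $U_\lambda=(\sqrt n-\|e_\lambda\|)_+$, so that $-\Delta_\lambda\le2U_\lambda/\sqrt n$. Since $D_{\lambda,0}\ge\max(\Delta_\lambda,\mathrm{PE}_\lambda)$, identity (2) gives

$$(1-\bar t_n)^2\,Q_{\lambda,0}\le2\bar t_n+\rho_n+4w_\lambda U_\lambda .$$

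It remains to show that $\sup_\lambda w_\lambda U_\lambda\to0$ in probability.

*Reduction to finitely many penalties.* Compare the minimizers of (1) at two values of $\lambda$. Adding the two optimality inequalities shows that $\|\widehat\beta_\lambda\|_p^p$ is non-increasing in $\lambda$. The inequality at the smaller value then shows that $\|e_\lambda\|$ is non-decreasing. So $U_\lambda$ is non-increasing.

Let $W=|n-\|\varepsilon\|^2|/\sqrt n$, for which $EW^2=\operatorname{var}(\varepsilon_1^2)<\infty$. We have

$$U_\lambda\le W+\|h_\lambda\|,\qquad U_\lambda\le W+\frac{2|\varepsilon^Th_\lambda|}{\sqrt n}. \tag{9}$$

The first bound follows from the triangle inequality, and the second from $U_\lambda\le(n-\|\varepsilon-h_\lambda\|^2)_+/\sqrt n$.

For $0\le j\le J=\lceil\log_4n\rceil$, let $U_j^*$ be the supremum of $U_\lambda$ over $\{\lambda\in\Lambda_n:R_\lambda\le4^j\}$. Indices for which this set is empty are omitted. Distinguish the cases $R_\lambda\le1$, $4^{j-1}<R_\lambda\le4^j$ and $R_\lambda>n$. By (7) and $U_\lambda\le\sqrt n$,

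$$\sup_{\lambda\in\Lambda_n}w_\lambda U_\lambda\le\omega_nU_0^*+2\sqrt{\rho_n}\,\max_j2^{-j}U_j^*+\sqrt{\rho_n}.$$

Each $U_j^*$ is the non-decreasing limit of $U_\lambda$ along a non-random sequence of penalties in its set. In particular, $EU_0^*\le EW+1$ by (9). By (5), (8) and monotone convergence, it now suffices to prove

$$E\max_j2^{-j}U_{\lambda_j}=O\big((\log n)^{1/8}\big), \tag{10}$$

uniformly over non-random $\lambda_j\in\Lambda_n$ with $R_{\lambda_j}\le4^j$. Write $h_j=h_{\lambda_j}$.

*Selection without shrinkage, $p=0$.* Among the sets $S_{\lambda_j}$, let $S$ maximize $\|P_S\varepsilon\|$. As $|S_\lambda|$ is non-increasing, $|S|$ is at most the support size at the smallest $\lambda_j$. Hence $E|S|\le\bar n_1$, and Lemma 1 gives

$$E\max_j2^{-j}|\varepsilon^Th_j|\le E\Big[\|P_S\varepsilon\|\Big(\sum_j4^{-j}\|h_j\|^2\Big)^{1/2}\Big]\le\sqrt{n\rho_n(J+1)}.$$

With (8) and the second bound in (9), this proves (10).

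*Selection with shrinkage, $p=1$.* We use maxima over balls, an idea of Chatterjee [5] that was applied to convex penalties in [1]. Fix $j$. For $v$ in the column space of $K$, define

$$\Phi(v)=2\varepsilon^Tv-\|v\|^2-\lambda_j\min\{\|\theta\|_1:K\theta=y+v\},\qquad G(r)=\max_{\|v\|\le r}\Phi(v).$$

Then $\Phi(v)+\|v\|^2$ is concave, and $h_j$ is the unique maximizer of $\Phi$.

The Efron-Stein inequality [3, Theorem 3.1] states that a square integrable function $G$ of independent variables $\varepsilon_i$ satisfies $\operatorname{var}(G)\le\sum_iE[(G-G^{(i)})_+^2]$. Here $G^{(i)}$ is obtained by replacing $\varepsilon_i$ with an independent copy $\varepsilon_i'$. If $v^*$ attains $G(r)$, then $G(r)-G^{(i)}(r)\le2(\varepsilon_i-\varepsilon_i')v_i^*$. Therefore, by (A1),

$$\operatorname{var}(G(r))\le4r^2E\max_i(\varepsilon_i-\varepsilon_i')^2=O(r^2\log^2n).$$

Take $r=2^{j+1}$ and $T=G(2r)-G(r)$. If $\|h_j\|\le r$, which has probability at least $3/4$ by Markov's inequality, then $T=0$. If $\|h_j\|>2r$, then the point $v^*$ attaining $G(2r)$ has norm $2r$, since an interior maximizer would be global. Strong concavity then gives $\Phi(v^*)-\Phi(v)\ge\|v^*-v\|^2\ge r^2$ for $\|v\|\le r$, so $T\ge r^2$. With $T'$ an independent copy of $T$,

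$$\tfrac34r^4P(\|h_j\|>2r)\le\tfrac12E(T-T')^2=\operatorname{var}(T)=O(r^2\log^2n).$$

Hence $P(\|h_j\|>2^{j+2})^{1/2}\le C2^{-j}\log n$, where $C$ depends only on $L$ and $\gamma$. By the Cauchy-Schwarz inequality and $E\|h_j\|^2\le4^j$,

$$E\max_j2^{-j}\|h_j\|\le4+\sum_j\min(1,C2^{-j}\log n)=O(\log\log n).$$

With the first bound in (9), this proves (10).

**Part (b).** There are $\delta>0$ and $\lambda=\lambda_n\in\Lambda_n$ with $w_\lambda\ge\delta$ along a subsequence. Along it, $R_\lambda\to0$ by (7). Since $\nu_\lambda\le E|\varepsilon^Th_\lambda|\le\sqrt{nR_\lambda}$,

$$\sqrt n\,\Delta_\lambda=\frac{\|\varepsilon\|^2-n+\|h_\lambda\|^2-2\varepsilon^Th_\lambda+2\nu_\lambda}{\sqrt n}=\frac{\|\varepsilon\|^2-n}{\sqrt n}+o_P(1).$$

By the central limit theorem, $P(\sqrt n\,\Delta_\lambda\le-1)$ has a positive limit. On this event, the denominator for the set $\{\lambda_n\}$ is $D_{\lambda,0}=\mathrm{PE}_\lambda$, and both terms in the numerator of (2) are negative. Hence

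$$Q_{\lambda,0}\ge\frac{t_\lambda|\Delta_\lambda|}{\mathrm{PE}_\lambda}\ge w_\lambda\ge\delta .$$

So $Q_{\lambda,0}$ does not tend to zero in probability. □
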